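# A Parametrized Actor-Critic Algorithm with the Optimal Convergence Exponent for Smooth Finite-Horizon MDPs with Scalar Actions

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Abdulla and Bhatnagar gave an actor-critic algorithm for finite-horizon Markov decision processes (FH-MDPs) that converges w.p. 1 to a set of stagewise stationary policies. We keep their setting: finitely many states, scalar actions, $T$ stages, deterministic policies linear in $K$ features, and a simulator that can be started anywhere. Under their differentiability assumption, a new algorithm converges w.p. 1 to the set of stagewise *global* minimizers. Suppose further that total costs lie in $[0,1]$ and that action values are $\beta$-Hölder in the action, with $\beta>1$ and the constant known. Then $O(T^2K\varepsilon^{-2\beta/(\beta-1)})$ simulated transitions make each stage $\varepsilon$-stationary with any fixed confidence, up to a polylogarithmic factor when $\beta>2$. No convexity is assumed. A lower bound shows that this order cannot be improved uniformly over state spaces. For $\beta=2$ the rate is $\varepsilon^{-4}$, against the known $\varepsilon^{-6}$ for nonconvex zeroth-order gradient methods. The actor's search takes time exponential in $K$. A second algorithm solves only polynomially many convex programs and has rate $\tilde O(\varepsilon^{-5})$ for $\beta=2$.

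**Keywords:** Finite-horizon Markov decision processes, actor-critic algorithms, deterministic policies, zeroth-order optimization, minimax sample complexity.

## I. Introduction

A policy for an FH-MDP specifies an action for every stage and state, so large problems call for a parametrized actor. Abdulla and Bhatnagar [1] take the actor to be linear in $K$ features and update it by simultaneous perturbation stochastic approximation (SPSA). Their Theorem 1 asserts convergence w.p. 1 to the set on which every stage's action gradient is orthogonal to the features. It gives no rate, sets boundary points aside, and does not separate minima from other stationary points. The later analysis in [2], for randomized policies on finite action sets, is also asymptotic.

Rates are known for related problems.

- Action perturbation for deterministic policies is analysed in [3] and [4], using the gradient of the cost from a start distribution. To reach gradient norm $\varepsilon$, the bounds of [4] need $\varepsilon^{-8}$ trajectories for smoothness $\beta=2$ and $\varepsilon^{-6}$ for $\beta=3$.
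- For an unconstrained nonconvex function of $K$ variables with smoothness $\beta\ge2$, Akhavan et al. [5] need $O(K^2\varepsilon^{-(4\beta-2)/(\beta-1)})$ noisy values. This is the best bound we know of that covers every dimension.
- Kallus and Uehara [6] estimate the gradient at a given deterministic policy from $\varepsilon^{-7/2}$ off-policy trajectories when $\beta=3$.
- The exponent $2\beta/(\beta-1)$ is classical for *strongly convex* problems [7]. The global guarantees in [8] assume weak gradient domination.

We show that $2\beta/(\beta-1)$ is the exact exponent for the problem of [1], for every $K$ and without convexity. It is smaller by two than the exponent in [5]. The reason is that a trajectory started with action $a$ in state $i$ carries information about every policy whose action at $i$ is near $a$. One batch can therefore evaluate a whole ball of policies.

### A. Outline of article and Notation

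Section II gives the main algorithm and its convergence theorem. Section III gives the variant with less computation. Section IV proves the lower bound, and Section V concludes.

The state space $S$ is finite, the stages are $l=0,\dots,T-1$, and the terminal cost is zero. A *transition* is one call to the simulator at a chosen triple $(l,i,a)$. It returns the cost $c_l(i,a)$ and a next state drawn from $p_l(i,a,\cdot)$ with fresh randomness. Each stage has an $|S|\times K$ feature matrix $\Phi_l$ of rank $K$.

*Assumption 1:* The action set is $[0,1]$. The stage-$l$ rule $\theta_l$ lies in a known nonempty compact convex set $\Theta_l\subset[0,1]^S$, contained in a translate of $\operatorname{span}(\Phi_l)$. Costs are nonnegative and sum to at most 1 along any trajectory from any stage and state.

*Assumption 2:* The functions $c_l(i,\cdot)$ and $p_l(i,\cdot,i')$ are continuously differentiable.

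After rescaling actions and costs, these cover the scalar-action setting analysed in [1], where $\Theta_l$ is the feasible part of the span.

Write $\Theta=\prod_l\Theta_l$. For $x,y\in\mathbb R^S$, put $\operatorname{av}(x)=|S|^{-1}\sum_ix(i)$, $\langle x,y\rangle=\operatorname{av}(xy)$ and $\|x\|^2=\langle x,x\rangle$. Each $\Theta_l$ has diameter at most 1. With $V_l^\theta$ the cost-to-go of $\theta$, define

$$Q_l^\theta(i,a)=c_l(i,a)+\sum_{i'}p_l(i,a,i')V_{l+1}^\theta(i'),\qquad F_l(y;\theta)=\frac1{|S|}\sum_iQ_l^\theta(i,y(i)).$$

Both depend on $\theta$ only through the stages after $l$. The action gradient, written $\nabla_lV_l$ in [1], is the vector $G_l(\theta)$ with entries $\partial_aQ_l^\theta(i,\theta_l(i))$. Let $P_l$ be the nearest-point projection onto $\Theta_l$. The *residual* and the *gap* are

$$R_l(\theta)=\|\theta_l-P_l(\theta_l-G_l(\theta))\|,\qquad D_l(\theta)=F_l(\theta_l;\theta)-\min_{y\in\Theta_l}F_l(y;\theta).$$

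The equation $R_l=0$ is the first-order condition for a constrained minimum. At points interior to $\Theta_l$ within the translated span, it is exactly the condition $\Pi_{\Phi_l}\nabla_lV_l=0$ of [1], where $\Pi_{\Phi_l}$ is the orthogonal projection onto the span. The set of stagewise global minimizers is

$$\Theta^*=\{\theta\in\Theta: D_l(\theta)=0\text{ for all }l\}.$$

Every $R_l$ vanishes on $\Theta^*$. Backward induction shows that $\Theta^*$ is nonempty. It also shows that if $\Theta$ contains a policy optimal from every stage and state, then every point of $\Theta^*$ is such a policy.

The next assumption is needed only for rates. Fix $\beta>1$ and $L\ge1$, and put $s=\lceil\beta\rceil-1$.

*Assumption 3:* For all $l$, $i$ and $\theta\in\Theta$, the function $g=Q_l^\theta(i,\cdot)$ has $s$ derivatives, and $|g^{(s)}(a)-g^{(s)}(a')|\le L|a-a'|^{\beta-s}$.

This holds if $c_l(i,\cdot)$ and the $\ell_1$-valued map $a\mapsto p_l(i,a,\cdot)$ satisfy such bounds with constants summing to $L$. Throughout, $C$ denotes a constant that depends only on $\beta$ and may change between occurrences.

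## II. FH-MDP Algorithm 1: Shrinking Search Regions

We first relate the method to earlier ones and list its costs.

- Stages are treated backwards using complete simulated trajectories, as in [1]. Solving each stage globally is the idea of policy search by dynamic programming [9].
- The critic is importance-weighted over smoothed actions, as in [10], [11]. Its perturbations are heavy-tailed, as in some smoothed functional schemes [12]. Here the heavy tail removes any need to bound individual feature vectors.
- The critic adds up robust estimates along a chain of nets. This device is taken from Bartl and Mendelson [13].
- The actor is a noisy version of the proof of Ekeland's variational principle [14]. Shrinking regions with slowly growing tolerances also appear in gradient flow trapping [15], [16]. For general functions the query exponents worsen with the dimension [17]. Ours do not.
- The algorithm replaces the recursion of [1] and gives up its constant storage. It keeps a batch whose size is independent of $|S|$, and each actor step compares up to $(2L/\varepsilon)^{CK}$ candidates.

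The algorithm halves its search radius in each round. At radius $r$ it needs costs only to accuracy about $\varepsilon r$. Large radii turn out to be geometrically cheaper than small ones, so the global search costs no more simulation than the final local one.

**Interpolation.** Given $\varepsilon\in(0,1]$ and $\rho\in(0,1/2]$, set

$$\bar\beta=\min(\beta,2),\quad \delta=(\varepsilon/L)^{\frac1{\beta-1}},\quad \tau=(\varepsilon/L)^{\frac1{\bar\beta-1}},\quad h=\frac1{\lceil1/\delta\rceil},\quad H=2+\log_2\frac\delta\tau.$$

Then $\delta/2\le h\le\delta$ and $\tau\le\min(\delta,\varepsilon)$. We have $H=2$ for $\beta\le2$, and $H\le2+\log_2(L/\varepsilon)$ always.

Divide $[0,1]$ into cells of length $h$, with nodes $z_m=mh/s$ for $0\le m\le s/h$. Let $Ig=\sum_mg(z_m)B_m$ be the continuous function that, on each cell, is the polynomial of degree at most $s$ interpolating $g$ at that cell's $s+1$ nodes. By scaling,

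$$|B_m|\le C,\qquad B_m\text{ is }(C/h)\text{-Lipschitz},\qquad B_m(a)=0\text{ if }|a-z_m|>h.\tag{1}$$

**Observations.** Fix a stage $l$ and the rules of the later stages. An *observation centred at* $x\in\Theta_l$ is produced as follows. Draw $i$ uniformly from $S$. Draw $m$ with probability

$$q(m|i)\propto(1+|z_m-x(i)|/h)^{-3/2}.$$

Apply action $z_m$ at $(l,i)$, follow the later rules, and record the total cost $Y$. For every $y\in\Theta_l$, the variable

$$X(y)=\frac{Y\,B_m(y(i))}{q(m|i)}\quad\text{has mean}\quad f(y):=\frac1{|S|}\sum_i\big(IQ_l^\theta(i,\cdot)\big)(y(i)).$$

By (1), $f$ is $(C/h)$-Lipschitz.

For $\kappa\ge1$, the *level-$\kappa$ median of means* of $n$ numbers is a median of the means of $\lceil8\kappa\rceil$ disjoint blocks of size $\lfloor n/\lceil8\kappa\rceil\rfloor$. It is defined to be 0 if $n<\lceil8\kappa\rceil$.

**Schedules.** For $0\le j\le J=\lceil\log_2(1/\tau)\rceil$, put $r_j=2^{-j}$, $t_j=r_j/h$, and

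$$(e_j,\rho_j)=\begin{cases}\big(\varepsilon t_j^{-1/16},\ \rho/(4t_j)\big),&t_j\ge1,\\[2pt] \big(\varepsilon/H,\ \rho/(2H)\big),&t_j<1.\end{cases}$$

At most $H$ rounds have $t_j<1$. Hence $\sum_je_j\le25\varepsilon$ and $\sum_j\rho_j\le\rho$. With $C_0\ge1$ a sufficiently large constant depending only on $\beta$, set

$$\lambda_j=6\sum_{j'<j}e_{j'},\qquad n_j=\left\lceil C_0\,\frac{\min(1,t_j^{-1/4})}{(e_jh)^2}\Big(K+\log\frac1{\rho_j}\Big)\right\rceil.$$

Let $d_j$ be the least positive integer with $2^{-d_j}(C_0/h+\lambda_j)\le e_j$.

**SWEEP$(\varepsilon,\rho)$.** For $l=T-1,\dots,0$:

- Set $x_0:=\theta_l$.
- For $j=0,\dots,J$:
  - *Nets:* Put $W_j=\{y\in\Theta_l:\|y-x_j\|\le r_j\}$ and $N_0=\{x_j\}$. For $1\le d\le d_j$, take a maximal $r_j2^{-d}$-separated set $N_d\subset W_j$. Give each $y\in N_d$ a parent $y^-\in N_{d-1}$ within distance $r_j2^{1-d}$.
  - *Critic:* Collect $n_j$ new observations centred at $x_j$. For $y\in N_d$, estimate $f(y)-f(y^-)$ by the median of means of $X(y)-X(y^-)$ at level $\kappa_d=(d+2)K+d+\log(1/\rho_j)$. For $y\in N_{d_j}$, let $\hat f(y)$ be the sum of these estimates along its chain of parents.
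  - *Actor:* Let $x_{j+1}$ minimize $\hat f(y)+\lambda_j\|y-x_j\|$ over $N_{d_j}$.
- Set $\theta_l:=x_{J+1}$.

**Algorithm 1** starts from any policy in $\Theta$. For $k=1,2,\dots$ it runs SWEEP$(2^{-k},1/(2Tk^2))$ and calls the result $\theta^{(k)}$.

***Theorem 1:*** Let Assumptions 1 and 2 hold, and use any inputs $\beta>1$, $L\ge1$.

**(a)** W.p. 1, $\operatorname{dist}(\theta^{(k)},\Theta^*)\to0$.

**(b)** Suppose Assumption 3 holds with these $\beta,L$. Then SWEEP$(\varepsilon,\rho)$ uses at most

$$C\,T^2H^3\Big(K+\log\frac H\rho\Big)L^{\frac2{\beta-1}}\varepsilon^{-\frac{2\beta}{\beta-1}}\tag{2}$$

transitions. For each $l$, with probability at least $1-\rho$, its output satisfies both $R_l(\theta)\le C\varepsilon$ and $D_l(\theta)\le C\varepsilon$.

**(c)** Under the hypothesis of (b), let $\theta[n]$ be the last iterate completed within $n$ transitions. W.p. 1, as $n\to\infty$,

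$$\max_l\big(R_l(\theta[n])+D_l(\theta[n])\big)=O\!\left(\Big(\frac{\Gamma_n\log\log n}n\Big)^{\frac{\beta-1}{2\beta}}\right),$$

where $\Gamma_n=1$ for $\beta\le2$ and $\Gamma_n=\log^3n$ for $\beta>2$.

Part (a) is convergence to a set, the sense stated in the abstract of [1]. We do not claim convergence to a single point when $\Theta^*$ has several. Replacing $\rho$ by $\rho/T$ makes (b) hold at all stages together.

***Proof.*** Fix $l$ and condition on the rules already chosen for later stages. Write $F=F_l(\cdot;\theta)$. Subsequent updates of earlier stages change neither $R_l$ nor $D_l$. Steps 1–3 use only Assumption 1.

*Step 1: increments of one observation.* Consider a round with centre $x$, radius $r$, ball $W$ and $t=r/h$. For $y,y'\in W$, put $\xi=\|y-y'\|/r\le2$. We claim that

$$E\big(X(y)-X(y')\big)^2\le\sigma^2\xi^{1/4},\qquad \sigma^2=Ct^2\min(1,t^{-1/4}).\tag{3}$$

Since $0\le Y\le1$, the left side is at most

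$$\frac1{|S|}\sum_i\sum_m\frac{\big(B_m(y(i))-B_m(y'(i))\big)^2}{q(m|i)}.\tag{4}$$

The nodes are $h/s$ apart, so the normalizing sum of $q(\cdot|i)$ is at most $C$. Define the vectors

$$u=\frac{|y-x|+|y'-x|}h,\qquad \chi=\min\Big(1,\frac{(y-y')^2}{h^2}\Big).$$

By (1), at most $C$ terms of the inner sum in (4) are nonzero. In each of them the numerator is at most $C\chi(i)$. Also $z_m$ is within $h$ of $y(i)$ or $y'(i)$, so $1/q(m|i)\le C(1+u(i)^{3/2})$.

We have $\|u\|\le2t$ and $\chi^4\le\chi$. Hölder's inequality with exponents $4$ and $4/3$ therefore bounds (4) by

$$C\big(\operatorname{av}(\chi)+\operatorname{av}(\chi)^{1/4}t^{3/2}\big).$$

Moreover $\operatorname{av}(\chi)\le\min(1,\xi^2t^2)$. For $t\le1$ the bound is at most $Ct^2(\xi^2+\xi^{1/2})\le Ct^2\xi^{1/4}$. For $t>1$ it is at most $C\operatorname{av}(\chi)^{1/8}t^{3/2}\le Ct^{7/4}\xi^{1/4}$. This proves (3).

*Step 2: accuracy of the critic.* If $EZ^2\le v^2$, the level-$\kappa$ median of means of $n$ independent copies of $Z$ is within $9v\sqrt{\kappa/n}$ of $EZ$, except with probability $e^{-\kappa}$. For $n<\lceil8\kappa\rceil$ this follows from $|EZ|\le v$. Otherwise each block has at least $n/(18\kappa)$ terms. By Chebyshev's inequality, its mean misses the stated accuracy with probability less than $1/4$. By Hoeffding's inequality, half or more of the blocks miss it with probability at most $e^{-\kappa}$.

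Now condition on everything before round $j$. Comparing volumes in dimension $K$ gives

$$|N_d|\le(1+2^{d+1})^K\le e^{(d+2)K}.$$

Thus $\sum_{d\ge1}|N_d|e^{-\kappa_d}\le\rho_j$. Also $\kappa_d\le4d(K+\log(1/\rho_j))$. By (3), with probability at least $1-\rho_j$, every $y\in N_{d_j}$ satisfies

$$\big|\hat f(y)-(f(y)-f(x_j))\big|\le\sum_{d\ge1}9\sigma2^{(1-d)/8}\sqrt{\frac{\kappa_d}{n_j}}\le C\sigma\sqrt{\frac{K+\log(1/\rho_j)}{n_j}}\le e_jr_j.\tag{5}$$

The last inequality holds for large $C_0$, by the choice of $n_j$ and because $t_jh=r_j$. Call the stage *good* if (5) holds in all its rounds. This has probability at least $1-\rho$.

*Step 3: the actor.* In a good stage, we claim that for every $j$ and **every** $y\in\Theta_l$,

$$f(x_{j+1})+\lambda_j\|x_{j+1}-x_j\|\le f(y)+\lambda_j\|y-x_j\|+3e_jr_j.\tag{6}$$

For $y\in N_{d_j}$, the actor's choice and (5) give this with $2e_jr_j$ as the last term. Any $y\in W_j$ is within $r_j2^{-d_j}$ of that net. By the choice of $d_j$, passing to $y$ costs at most another $e_jr_j$. So (6) holds on $W_j$. This settles $j=0$, since $W_0=\Theta_l$.

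Now let $j\ge1$ and $\|y-x_j\|>r_j$. The claim for $j-1$ and the triangle inequality give

$$f(x_j)\le f(y)+\lambda_{j-1}\|y-x_j\|+6e_{j-1}r_j\le f(y)+\lambda_j\|y-x_j\|.$$

Combining this with (6) at the point $x_j\in W_j$ proves (6) at $y$, and completes the induction.

Take $j=J$ and write $x=x_{J+1}$. Since $r_J\le\tau$ and $\sum_je_j\le25\varepsilon$, the triangle inequality gives

$$f(x)\le f(y)+150\,\varepsilon\max(\|y-x\|,\tau)\qquad\text{for all }y\in\Theta_l.\tag{7}$$

*Step 4: proof of (a).* By Assumption 2, all the functions $Q_l^\theta(i,\cdot)$ share a finite Lipschitz constant $\Lambda$. Interpolation reproduces constants, so (1) gives $|f-F|\le C\Lambda h$. By (7), a good stage has

$$D_l\le150\varepsilon+C\Lambda h.$$

Sweep $k$ contains a stage that is not good with probability at most $1/(2k^2)$. By the Borel–Cantelli lemma, w.p. 1 this happens only finitely often. Both $\varepsilon$ and $h$ tend to zero with $k$, so $\max_lD_l(\theta^{(k)})\to0$. The function $\max_lD_l$ is continuous on the compact set $\Theta$ and vanishes exactly on $\Theta^*$. This proves (a).

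*Step 5: proof of (b).* Let $g=Q_l^\theta(i,\cdot)$. On one cell, subtract from $g$ its Taylor polynomial of degree $s$ at the left endpoint. The remainder is bounded by $Lh^\beta$, and its derivative by $Lh^{\beta-1}$. Interpolation reproduces the polynomial, so (1) gives $|(Ig-g)'|\le CLh^{\beta-1}\le C\varepsilon$ on the cell. Hence $f-F$ is $C\varepsilon$-Lipschitz, and (7) becomes

$$F(x)\le F(y)+C\varepsilon\max(\|y-x\|,\tau)\qquad\text{for all }y\in\Theta_l.\tag{8}$$

In particular $D_l\le C\varepsilon$.

Next, $|g'(a)-g'(a')|\le CL|a-a'|^{\bar\beta-1}$. For $\beta\le2$ this is Assumption 3. For $\beta>2$, the Taylor polynomial of $g$ at 0 is bounded by $1+L$ on $[0,1]$. Its coefficients are therefore at most $CL$, which gives $|g''|\le CL$.

Let $G_x$ be the gradient of $F$ at $x$ with respect to $\langle\cdot,\cdot\rangle$. For any $x,y\in\Theta_l$ with $\|y-x\|\le\tau$, Jensen's inequality gives

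$$|F(y)-F(x)-\langle G_x,y-x\rangle|\le CL\operatorname{av}(|y-x|^{\bar\beta})\le CL\tau^{\bar\beta}=C\varepsilon\tau.\tag{9}$$

At the output $x$, (8) and (9) yield

$$\langle G_x,x-y\rangle\le C\varepsilon\tau\qquad\text{for all }y\in\Theta_l\text{ with }\|y-x\|\le\tau.\tag{10}$$

Put $x^+=P_l(x-G_x)$, so that $R_l=\|x-x^+\|$. The projection inequality gives $\langle G_x,x-x^+\rangle\ge R_l^2$. If $R_l\le\tau$, then $R_l\le\varepsilon$. Otherwise, taking $y=x+(\tau/R_l)(x^+-x)$ in (10) gives $R_l\le C\varepsilon$.

It remains to count transitions. The quantity rounded up in $n_j$ is at least 1, since $t_j\le1/h$. The $t_j$ form a geometric sequence, so

$$\sum_{t_j\ge1}n_j\le\frac C{(\varepsilon h)^2}\sum_{t_j\ge1}t_j^{-1/8}\Big(K+\log\frac{4t_j}\rho\Big)\le\frac{C(K+\log(1/\rho))}{(\varepsilon h)^2}.$$

The other rounds use at most $CH^3(K+\log(H/\rho))(\varepsilon h)^{-2}$ observations in total. There are $T$ stages, each observation takes at most $T$ transitions, and $h\ge\delta/2$. This proves (2).

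*Step 6: proof of (c).* Suppose $\theta[n]=\theta^{(k)}$. Sweep $k$ uses at least $4^k$ transitions, so $k\le\log_2n$. Summing (2) over the first $k+1$ sweeps gives

$$n=O\big(2^{2\beta k/(\beta-1)}\,\Gamma_n\log\log n\big).$$

W.p. 1 all stages are eventually good, and then $R_l+D_l\le C2^{-k}$. Solving the display for $2^{-k}$ proves (c). □

## III. FH-MDP Algorithm 2: Convex Actor Steps

The search over nets can be avoided by using more simulation and giving up the guarantee on $D_l$. Algorithm 2 collects one batch per stage and reuses it for local descent. Its critic is an off-policy gradient estimate of the kind studied in [6], with the same exponent at $\beta=3$. We control it uniformly over policies, and standard leverage-score sampling keeps the leading dependence on $K$ nearly linear.

Use $h,\tau$ and $B_m$ from Section II. Let $v_1,\dots,v_K$ be an orthonormal basis of $\operatorname{span}(\Phi_l)$. Put $\ell(i)=\sum_\nu v_\nu(i)^2$ and $\omega(i)=2/(1+\ell(i)/K)$. With $\eta=\tau/2$, define

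$$A_m(a)=\eta^{-1}\big[B_m((1-\eta)a+\eta)-B_m((1-\eta)a)\big].$$

Let $C_0,C_1$ be sufficiently large constants depending only on $\beta$, and set

$$n=\left\lceil C_0\Big(K\log\frac{2KL}\varepsilon+\log\frac1\rho\Big)\frac{1+\varepsilon h\sqrt K}{\varepsilon^2h^3}\right\rceil.$$

For $l=T-1,\dots,0$:

- *Critic:* Simulate $n$ trajectories. For each, draw $i$ with probability $1/(|S|\omega(i))$, draw $m$ uniformly, start with action $z_m$, and follow the later rules. For $x\in\Theta_l$ and $v$ in the span, let $\hat G_x(v)$ be the sample mean of $(1+s/h)\,\omega(i)\,Y A_m(x(i))\,v(i)$.
- *Actor:* Start at any $x\in\Theta_l$. Minimize $\hat G_x(y-x)$ over $y\in\Theta_l$ with $\|y-x\|\le\tau$. If the minimum is below $-(2C_1+1)\varepsilon\tau$, move to a minimizer and repeat. Otherwise stop. Stop in any case after $1+\lceil1/(\varepsilon\tau)\rceil$ minimizations, and set $\theta_l:=x$.

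***Theorem 2:*** Under Assumptions 1–3, for each $l$ the output satisfies $R_l\le C\varepsilon$ with probability at least $1-\rho$. The algorithm solves $O(T/(\varepsilon\tau))$ convex programs in $K$ variables and uses at most $T^2n$ transitions. When $\varepsilon\delta\le K^{-1/2}$, this number is

$$\tilde O\Big(T^2K\,L^{\frac3{\beta-1}}\varepsilon^{-\frac{2\beta+1}{\beta-1}}\Big).$$

***Proof.*** The state probabilities sum to 1 because $\operatorname{av}(\ell)=K$. The mean of $\hat G_x(v)$ is $\langle\tilde G_x,v\rangle$, where $\tilde G_x(i)$ is the average of $(IQ_l^\theta(i,\cdot))'$ over an interval of length $\eta$ containing $x(i)$. The two derivative estimates in Step 5 give $|\tilde G_x(i)-G_x(i)|\le C\varepsilon$.

By (1), $|A_m|\le C/h$, each $A_m$ is $C/(h\tau)$-Lipschitz, and at most $C$ of them are nonzero at any point. For a unit vector $v$ in the span, $|v(i)|\le\sqrt{\ell(i)}$. We also have $\omega\le2$, $\omega\sqrt\ell\le\sqrt K$ and $\omega\ell\le2K$. Each summand of $\hat G_x(v)$ is therefore bounded by $C\sqrt K/h^2$, has second moment at most $C/h^3$, and is $CK/(h^2\tau)$-Lipschitz in $x$.

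Take an $(\varepsilon h^2\tau/K)$-net of $\Theta_l$ and a $\frac12$-net of the unit sphere of the span. They can be chosen so that the logarithm of the number of pairs is at most $CK\log(2KL/\varepsilon)$. By Bernstein's inequality and a union bound, with probability at least $1-\rho$, the estimate $\hat G_x(v)$ is within $\varepsilon$ of its mean for all these pairs. Linearity in $v$, the Lipschitz bound in $x$ and the bias bound then give, for all $x$ and $v$,

$$|\hat G_x(v)-\langle G_x,v\rangle|\le C_1\varepsilon\|v\|.$$

Take $C_1$ at least as large as the constant in (9). Each move then lowers $F$ by more than $\varepsilon\tau$. Since $0\le F\le1$, the actor stops through its test. At that point (10) holds, and $R_l\le C\varepsilon$ follows as before. □

## IV. Lower Bound

The next result applies to every adaptive randomized use of the simulator, including methods that never simulate whole trajectories. The testing arguments are the standard ones of Assouad and Bretagnolle–Huber [18]. The second factor of $T$ comes from making the outcome of each decision travel through unfamiliar states before its cost is revealed.

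***Theorem 3:*** For each $\beta>1$ there is $c>0$ with the following property. Let $K\ge1$, $T\ge2$, $L\ge1$, $0<\varepsilon\le c$ and $0<\rho\le1/8$, and put

$$n_*=T^2\Big(K+\log\frac1\rho\Big)L^{\frac2{\beta-1}}\varepsilon^{-\frac{2\beta}{\beta-1}}.$$

There are a finite $S$ and features, with $\Theta_l=\operatorname{span}(\Phi_l)\cap[0,1]^S$, for which the following holds. Suppose an algorithm uses at most $n$ transitions and, in every FH-MDP on $S$ satisfying Assumptions 1–3, returns $\theta\in\Theta$ with $\Pr(R_l(\theta)>\varepsilon)\le\rho$ for each $l$. Then $n\ge cn_*$.

***Proof.*** We may assume $n\le n_*$.

*Step 1: the instances.* Let $M\ge8n_*^2/\rho$ be a multiple of $K$. Take $S=S_0\cup S_1\cup\dots\cup S_K$, a disjoint union with $|S_0|=2M$ and $|S_\nu|=2M/K$ for $\nu\ge1$. The features are the indicators of $S_1,\dots,S_K$. Thus $\theta_l$ is zero on $S_0$ and equals some $w_{l,\nu}\in[0,1]$ on $S_\nu$.

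Let $\psi$ be the convolution of $|\cdot|$ with a smooth even probability density supported on $[-1,1]$. It is smooth, convex and 1-Lipschitz, and $\psi(u)=|u|$ for $|u|\ge1$. Let $C_\psi$ be the $(\beta-s)$-Hölder constant of $\psi^{(s)}$, and put $\zeta=(3C_\psi\varepsilon/L)^{1/(\beta-1)}$.

Call stage $l$ *early* if $l<\lfloor T/2\rfloor$. For signs $\alpha_{l,\nu}\in\{\pm1\}$ at the early stages, set

$$g_{l,\nu}(a)=3\varepsilon\zeta\,\psi\Big(\frac{a-1/2}\zeta-\alpha_{l,\nu}\Big).$$

Set $g_{l,\nu}=0$ at the other stages. For small $c$ we have $\zeta\le1$ and $0\le g_{l,\nu}\le9\varepsilon/2\le1/4$.

A *track* is a pair $(m,b)\in\{1,\dots,M\}\times\{0,1\}$. For each stage $l$, choose a bijection $\pi_l$ from tracks to $S_0$, and call $\pi_l(m,b)$ the track's *name* at that stage. The dynamics are as follows.

- For $l\le T-2$, action $a$ in $S_\nu$, $\nu\ge1$, leads to $\pi_{l+1}(m,b)$. Here $m$ is uniform and $b$ is an independent Bernoulli variable with mean $\frac12+g_{l,\nu}(a)$.
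- For $l\le T-2$, the state $\pi_l(m,b)$ leads to $\pi_{l+1}(m,b)$ under every action.
- At stage $T-1$, the state $\pi_{T-1}(m,b)$ costs $b$, and every state leads to one fixed terminal state. All other costs are zero.

For $l\le T-2$, the action value on $S_\nu$ is $\frac12+g_{l,\nu}(a)$. All other action values are constant in $a$. By the choice of $\zeta$, Assumptions 1–3 hold.

At an early stage, call $\nu$ *wrong* if $\alpha_{l,\nu}=1$ and $w_{l,\nu}\le\frac12$, or if $\alpha_{l,\nu}=-1$ and $w_{l,\nu}>\frac12$. For such $\nu$ the derivative is $-3\varepsilon\alpha_{l,\nu}$, and the unit gradient step stays in $[0,1]$. Each wrong $\nu$ therefore contributes $9\varepsilon^2/(2K)$ to $R_l^2$. Hence

$$\text{at least }K/4\text{ wrong indices at stage }l\ \Longrightarrow\ R_l>\varepsilon.\tag{11}$$

*Step 2: each informative bit takes $T/2$ transitions.* Choose the $\pi_l$ independently and uniformly, and reveal their values only when needed. A track is drawn in two situations: at a call in some $S_\nu$, $\nu\ge1$, before the last stage, and at a call to a name not yet assigned at its stage. When a track's next name is needed and has not been assigned, it is drawn uniformly from the unused names.

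Say a *collision* occurs if a newly drawn track has the same index $m$ as an earlier one. Before the first collision, each call produces one with probability at most $2n/M$. Given no collision at that call, the new bit has mean $\frac12+g_{l,\nu}(a)$ in the first situation and is fair in the second.

Define the *ideal simulator* to create a new track at every such draw, with these bit distributions and the same rule for names. The two simulators can be coupled to agree until the first collision. They therefore differ with probability at most $2n^2/M\le\rho/4$. The event $R_l>\varepsilon$ depends only on $\alpha$ and the output. So under the ideal simulator, for every $\alpha$ and $l$,

$$\Pr\nolimits_\alpha(R_l>\varepsilon)\le5\rho/4.\tag{12}$$

In the ideal simulator the names do not depend on the bits. A track's bit can thus be drawn when the track is first called at stage $T-1$. A track created from $S_\nu$ at stage $l$ acquires its names one stage at a time. Displaying its bit requires at least $T-l$ calls, and none of them belongs to another track.

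Let $n_{l,\nu}$ count the tracks created from $(l,S_\nu)$ whose bits are displayed. Then

$$\sum_{l\text{ early}}\sum_\nu n_{l,\nu}\le2n/T.$$

There are at least $T/3$ early stages. Hence, under any distribution of $\alpha$, some early stage satisfies

$$\sum_\nu E\,n_{l,\nu}\le6n/T^2.\tag{13}$$

Flipping a sign changes the corresponding Bernoulli mean by at most $6\varepsilon\zeta$, and both means lie in $[\frac12,\frac34]$. The Kullback–Leibler divergence per displayed bit is thus at most $\gamma=192\varepsilon^2\zeta^2$. By the chain rule, the laws of the algorithm's history satisfy

$$\operatorname{KL}(\Pr\nolimits_\alpha\|\Pr\nolimits_{\alpha'})\le\gamma\sum_{(l,\nu):\,\alpha_{l,\nu}\ne\alpha'_{l,\nu}}E_\alpha\, n_{l,\nu}.\tag{14}$$

*Step 3: dependence on $K$.* Take $\alpha$ uniform and choose $l$ as in (13). Pair each $\alpha$ with its flip at $(l,\nu)$. Pinsker's inequality, (14) and Jensen's inequality give

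$$\Pr(\nu\text{ is wrong})\ge\tfrac12\Big(1-\sqrt{\gamma E n_{l,\nu}/2}\Big).$$

The expected fraction of wrong indices is therefore at least $\frac12\big(1-\sqrt{3\gamma n/(KT^2)}\big)$. If $n\le KT^2/(48\gamma)$, this is at least $3/8$. The fraction is then at least $1/4$ with probability at least $1/6$. As $1/6>5\rho/4$, this contradicts (11) and (12). So $n>KT^2/(48\gamma)$.

*Step 4: dependence on $\rho$.* Take $\alpha\equiv1$, choose $l$ as in (13), and let $\alpha'$ flip all signs at stage $l$. Let $\mathcal E$ be the event that at least half of the $w_{l,\nu}$ are at most $\frac12$. By (11), (12), (14) and the Bretagnolle–Huber inequality,

$$\tfrac52\rho\ge\Pr\nolimits_\alpha(\mathcal E)+\Pr\nolimits_{\alpha'}(\mathcal E^c)\ge\tfrac12e^{-6\gamma n/T^2}.$$

Since $\rho\le1/8$, this gives $n\ge T^2\log(1/\rho)/(30\gamma)$.

Finally, $1/\gamma$ is a constant multiple of $L^{2/(\beta-1)}\varepsilon^{-2\beta/(\beta-1)}$. Steps 3 and 4 together prove the theorem. □

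## V. Conclusions

Under the assumptions of [1], Algorithm 1 converges w.p. 1 to the set of stagewise global minimizers, with the boundary included. Under Assumption 3, running a sweep with accuracy $\varepsilon/C$ and comparing with Theorem 3 determines the worst-case cost over finite state spaces. For $1<\beta\le2$, $T\ge2$, $\rho\le1/8$ and small $\varepsilon$, reaching residual $\varepsilon$ with confidence $1-\rho$ at each stage takes

$$\Theta\!\left(T^2\Big(K+\log\frac1\rho\Big)L^{\frac2{\beta-1}}\varepsilon^{-\frac{2\beta}{\beta-1}}\right)$$

transitions. For $\beta>2$ the two bounds differ by a polylogarithmic factor in $L/\varepsilon$.

As in [1], the criterion is stagewise. If the features cannot represent an optimal policy, a point of $\Theta^*$ need not minimize the cost from stage 0 over $\Theta$. We leave open the logarithmic gap for $\beta>2$, the rate for vector actions, and whether the optimal exponent can be reached with computation polynomial in $K$.
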